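# A Redundancy Capacity Theorem for On-Line Learning with Arbitrarily Shared Parameters

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study on-line learning with log-loss in the stochastic setting, with $K$ possible features and finitely many labels. The features split the labels into $K$ sub-sequences that are independent given the parameter. These sub-sequences may have any memory and may share the parameter in any way, which covers every memoryless class. Let $C$ be the capacity of the channel from the parameter to the labels, given the whole feature sequence. We show that a single learner, which knows neither the future features nor the horizon, has redundancy at most $2C+O\big(K^{1/3}C^{2/3}\log^{1/3}(2+K/C)\big)$ on every fixed feature sequence with $C\ge1$. The factor 2 is optimal already for $K=2$. The order of the second term is optimal, apart from its logarithmic factor, for $C$ between order $\log K$ and $K$. For memoryless classes the bound extends, with a further factor of two, to adaptively chosen features.**

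## I. Introduction

A universal predictor assigns probabilities to data generated by an unknown member of a known class. Its redundancy is its expected excess log-loss over the true source [1]. The Redundancy Capacity theorem [2], [3], [4] identifies the minimax redundancy with the capacity of the channel from the parameter to the data.

In on-line learning, each label is preceded by a feature. Every feature sequence $x$ then defines its own channel, with capacity $C(x)$. A learner that is shown $x$ in advance can attain redundancy $C(x)$, and no learner can do better.

Shayovitz and Feder [5] considered features that split the labels into $K$ sub-sequences, each with its own free parameter. They showed that the minimax redundancy given $x$ is the sum of the $K$ capacities. Their learner uses priors that depend on the final lengths of the sub-sequences. They left open the case of arbitrary classes, and singled out parameters that are shared between sub-sequences, as happens when an unknown perceptron partitions the features.

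Much of the related work assumes i.i.d. features. For partitions of VC dimension $d$, the papers [6], [7], [8] led to the $O(d\log n)$ regret bound of [9]. A directed-information formula for a known feature distribution is given in [10]. For adversarial features and labels, [11] expresses the minimax regret through feature trees, and [12] compares sequential and fixed-design regrets. The closest problem to ours is that of [13], which asks for regret proportional to the empirical Rademacher complexity of each individual feature sequence, under Lipschitz losses. We ask the corresponding question for the log-loss: *how close can one causal learner stay to $C(x)$, simultaneously for all $x$?*

Simple arguments leave a wide gap. Treating the sub-sequences separately can lose a factor $K$. Mixing over their possible lengths adds $K\ln(n+1)$, which is not controlled by the capacity. The standard example of a loss due to causality, binary search for a threshold [14], gives only a factor of order $\log K/\log\log K$.

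In this paper we answer the question, up to a logarithmic factor, for arbitrary sharing of the parameter among the sub-sequences. There are two regimes:

- When the capacity is much larger than $K$, causality costs a factor of at most $2+o(1)$, and 2 is the best constant.
- In general the worst factor is $K^{1/3+o(1)}$, and it is attained by memoryless classes with binary labels.

The upper bounds depend on neither the horizon nor the size of the label alphabet. To our knowledge, neither regime was known.

Several tools have precedents. Comparing a process with an independent copy of itself is the idea behind the adaptivity gap of two in stochastic probing [15]. Revealing a few random coordinates at a small entropy cost is familiar from correlation rounding [16]. Our cube-root example uses a random tree code, in the spirit of [17]. Nearly disjoint sets give the same exponent for learning submodular functions [18].

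## II. Problem Definition and Main Result

Features take values in $[K]=\{1,\dots,K\}$, and labels in a finite set. We write $x=x^n$ for a feature sequence of any finite length. Logarithms are natural, $\ln^+u=\max\{0,\ln u\}$, and $h$ is the binary entropy function.

### A. Hypotheses Class Definition

Let $\Theta$ be any nonempty set. For each $\theta\in\Theta$ and $j\in[K]$, let $P_{\theta,j}$ be the law of an arbitrary label process. The class is

$$p_\theta(y^n|x^n)=\prod_{j=1}^K P_{\theta,j}(\underline y_j),\tag{1}$$

where $\underline y_j$ lists the labels $y_t$ with $x_t=j$.

Equivalently, given $\theta$ there are $K$ independent *tapes* $U_{j,1},U_{j,2},\dots$ with laws $P_{\theta,j}$. The feature $x_t$ selects a tape, and the label is its next unread entry. Thus $Y_t=U_{x_t,i_t}$, where $i_t$ counts the occurrences of $x_t$ in $x^t$.

We call (1) a *product class* if $\Theta=\prod_j\Theta_j$ and $P_{\theta,j}$ depends only on $\theta_j$. This is the case treated in [5]. We call it *memoryless* if every tape is i.i.d. Every family of conditional distributions $p_\theta(y|x)$ on $K$ features is a memoryless class.

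### B. Minimax Redundancy Definition

A *learner* is a collection of distributions $q(\cdot|x^t,y^{t-1})$, $t\ge1$. Put $q(y^n\|x^n)=\prod_t q(y_t|x^t,y^{t-1})$ and define

$$r(q,\theta,x)=E_\theta\ln\frac{p_\theta(Y|x)}{q(Y\|x)},\qquad R(q,x)=\sup_\theta r(q,\theta,x).\tag{2}$$

The capacity $C(x)$ is the supremum of $I(\theta;Y)$ over finitely supported priors, with $x$ held fixed. The classical theorem [2], [3], [4] states that

$$C(x)=\min_Q\sup_\theta D\big(p_\theta(\cdot|x)\,\|\,Q\big).\tag{3}$$

In particular, $R(q,x)\ge C(x)$ for every learner.

The capacity depends on $x$ only through the counts $\mathbf n=(n_1,\dots,n_K)$ of the features. We therefore also write $C(\mathbf n)$ for the capacity of the array $U^{\mathbf n}=(U_{j,i})_{i\le n_j}$.

### C. Main Result

**Theorem 1 (Redundancy Capacity theorem with shared parameters).** *For every class (1) there is a learner $q$ with the following property. For every feature sequence $x$, with $c=\max\{1,\lceil C(x)\rceil\}$,*

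$$R(q,x)\le 2c+44\,K^{1/3}c^{2/3}\big(1+\ln^+(K/c)\big)^{1/3},\tag{4}$$

$$R(q,x)\le 2c+2K\ln(2+c/K)+6K+\ln(c^2+c).\tag{5}$$

**Theorem 2 (Converse).** *The following hold with binary labels.*

1. *Let $K=2$, $L\ge1$ and $n=2^{L+1}-2$. There is a class (1) in which every $x$ of length $n$ has $C(x)\le(L+1)\ln2+\ln L$, while every learner has $R(q,x)\ge2L\ln2$ for some such $x$.*
2. *Let $c$ be an integer with $\ln 2K\le c\le K$. There are a length $n$ and a memoryless class in which every $x$ of length $n$ without repeated features has $C(x)\le5c$, while every learner has $R(q,x)\ge K^{1/3}c^{2/3}/34$ for some such $x$. The same holds with repetitions allowed, for a class (1) that is not memoryless.*

Take $c=\lceil\ln 2K\rceil$ in part 2. Together with (4), this shows that for $K\ge2$ the price of causality,

$$\sup_{\text{classes (1)}}\ \inf_q\ \sup_x\ \frac{R(q,x)}{\max\{1,C(x)\}},$$

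lies between constant multiples of $(K/\ln K)^{1/3}$ and $(K\ln K)^{1/3}$.

A *strategy* $\sigma$ uses the past labels to choose the next feature or to stop, and it stops within a bounded time. We define $r(q,\theta,\sigma)$ by (2), with the resulting random feature sequence $X$. Let $\Psi(x)$ be the smaller of the bounds (4) and (5).

**Theorem 3 (Adaptive features).** *For every memoryless class there is a learner with $r(q,\theta,\sigma)\le2E_{\theta,\sigma}\Psi(X)$ for all $\theta$ and $\sigma$.*

### D. Observations

Theorem 2 bounds the capacity of *all* sequences of the stated kind. Hence both losses also occur in the usual worst-case comparison, between $\min_q\max_{x^n}R(q,x^n)$ and $\max_{x^n}C(x^n)$.

The factor 2 is caused by sharing the parameter. It disappears for product classes, and also for memoryless classes once $C(x)\gg K\ln\ln n$.

**Proposition 4.**

1. *For a product class, some learner has $R(q,x)\le C(x)+K+2K\ln(2+C(x)/K)$ for all $x$.*
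2. *For a memoryless class, a horizon $n$ and $\epsilon>0$, some learner has, for all $x$ of length at most $n$,*
$$R(q,x)\le(1+\epsilon)C(x)+K\ln\Big(3+\frac{\ln n}{\ln(1+\epsilon)}\Big).$$

Theorem 1 also applies when an unknown perceptron forms the sub-sequences. Suppose the features are $K$ points of $\mathbb R^d$, and an unknown halfspace routes each label to one of two tapes with arbitrary memory. For each of the at most $(K+1)^{d+1}$ partitions, apply (5) with two tapes. Mixing the resulting learners gives redundancy $2c+O(\ln c+d\ln 2K)$.

Some restriction of the form (1) is necessary. Noiseless thresholds on the line have $C(x^n)\le\ln(n+1)$, yet binary search forces redundancy $n\ln2$. Two features can spell out the search points, so the same gap occurs with $K=2$ if labels may depend on the feature history in an arbitrary way.

## III. Proof of the Capacity Redundancy Theorem with Shared Parameters

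We first pass to the maximin problem, in which the features are random and may carry information about $\theta$. We bound its value by giving the learner a small amount of advice. We then construct the two examples and treat the special cases.

### A. Maximin Redundancy Solution

Let $\pi$ be a finitely supported distribution of the pair $(\theta,X)$. After $X$ ends, pad the features and labels with a blank symbol. The learner minimizing $E_\pi r(q,\theta,X)$ predicts with the conditional law of $Y_t$ given $(X^t,Y^{t-1})$. Its average redundancy is

$$B(\pi)=\sum_t I(\theta;Y_t|X^t,Y^{t-1}).$$

The following is the usual minimax argument.

**Lemma 1.** *Let $\psi$ be a real function on a set $\mathcal P$ of pairs $(\theta,x)$. Some learner satisfies $r(q,\theta,x)\le\psi(\theta,x)$ throughout $\mathcal P$ if and only if $B(\pi)\le E_\pi\psi$ for every finitely supported $\pi$ on $\mathcal P$. The same holds with strategies in place of sequences.*

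*Proof.* Necessity is clear. The learners form a compact product of simplices, on which each $r(\cdot,\theta,x)$ is convex and lower semicontinuous. By compactness we may assume that $\mathcal P$ is finite.

The set $G=\{z\in\mathbb R^{\mathcal P}: z\ge r(q,\cdot,\cdot)\text{ for some }q\}$ is nonempty, closed, convex and upward closed. If $\psi\notin G$, separation gives a probability vector $\pi$ with $\inf_{z\in G}E_\pi z>E_\pi\psi$. Mix each prediction of the Bayes rule for $\pi$ with a vanishing amount of the uniform distribution. This gives points of $G$ with $E_\pi z\to B(\pi)$. Hence $B(\pi)>E_\pi\psi$. ∎

### B. Upper Bound on Minimax Redundancy

Fix $c>0$ and a finitely supported $\pi$ under which $C(X)\le c$ always. Let $N_j$ be the number of occurrences of $j$ in $X$. Sums over $t$ run to the end of $X$.

An *advice* is a finite random variable $Z$ such that, given $\theta$, the tapes are independent of $(X,Z)$. Let $p_t$ be the law of $Y_t$ given $(\theta,X^t,Y^{t-1})$. It is unchanged by further conditioning on $(X,Z)$. Let $q_t^Z$ be the law of $Y_t$ given $(Z,X^t,Y^{t-1})$. For random weights $a_t\in[0,1]$, define

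$$d_t^Z=D(p_t\|q_t^Z),\qquad B^Z[a]=E\sum_t a_td_t^Z,\qquad S_j^Z(i)=P(N_j\ge i\,|\,Z).$$

For constant $Z$ we have $B^Z[1]=B(\pi)$.

The next lemma has two parts. Advice removes at most its own entropy from the redundancy. The capacity bounds the redundancy at the tape positions that an independent copy of $X$ would also read.

**Lemma 2.**

1. *If the advice $Z'$ determines $Z$, and $a_t$ is a function of $(Z',X^t)$, then $B^Z[a]\le B^{Z'}[a]+H(Z'|Z)$.*
2. *For every advice $Z$, we have $E\sum_t S^Z_{X_t}(i_t)\,d_t^Z\le c$.*

*Proof.* 1) Given $(Z',X^t,Y^{t-1})$, the mean of $p_t$ is $q_t^{Z'}$. So the conditional mean of $d_t^Z-d_t^{Z'}$ is $D(q_t^{Z'}\|q_t^Z)\ge0$. Therefore

$$B^Z[a]-B^{Z'}[a]\le\sum_t I(Z';Y_t|Z,X^t,Y^{t-1})\le H(Z'|Z).$$

2) Fix a count vector $\mathbf m$ with $C(\mathbf m)\le c$, and let $Q$ attain (3) for $U^{\mathbf m}$. When $i_t\le m_{X_t}$, let $Q_t$ be the $Q$-conditional law of the current entry, given the entries of $U^{\mathbf m}$ already read.

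Fix $\theta$ and $X$. By the chain rule, the expected sum of $D(p_t\|Q_t)$ over these times is the divergence between the true law and $Q$, both restricted to the entries read. This is at most $c$.

Given $(Z,X^t,Y^{t-1})$, the prediction $q_t^Z$ minimizes the expected divergence from $p_t$. Hence, for every value $z$,

$$E\Big[\sum_t 1\{i_t\le m_{X_t}\}\,d_t^Z\ \Big|\ Z=z\Big]\le c.$$

Average $\mathbf m$ over the law of $(N_1,\dots,N_K)$ given $Z=z$, and then average over $z$. ∎

A *cut* is a vector $\tau$ of $K$ nonnegative integers determined by $Z$. Its *active set* and its *residual* are

$$A=\{j:N_j>\tau_j\},\qquad \rho(Z,\tau)=E\sum_t1\{i_t>\tau_{X_t}\}\,d_t^Z.$$

We call $(Z,\tau)$ *$\alpha$-sparse* if $P(j\in A)\le\alpha$ for every $j$.

The factor 2 arises as follows. Once we reveal how much redundancy each tape contributes, an independent copy of $X$ covers half of that redundancy on average.

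**Lemma 3.**

1. *We have $B(\pi)\le2c+2K\ln(2+c/K)+6K$.*
2. *If $(Z,\tau)$ is $\alpha$-sparse and $\alpha\le1/2$, then $\rho(Z,\tau)\le4c+10Kh(\alpha)$.*

*Proof.* For any $(Z,\tau)$, put

$$G_j=E\Big[\sum_{t:\,X_t=j,\ i_t>\tau_j}d_t^Z\ \Big|\ \theta,X,Z\Big],\qquad V_j=\lfloor G_j\rfloor,\qquad v=E\sum_jV_j.$$

Since $G_j=0$ for $j\notin A$,

$$\rho(Z,\tau)\le v+E|A|.\tag{6}$$

The vector $V$ is a function of $(\theta,X,Z)$, so $Z'=(Z,V)$ is an advice. Take the weights $b_t=1\{i_t>\tau_{X_t}\}S^{Z'}_{X_t}(i_t)$. Both parts of Lemma 2 together give $B^Z[b]\le c+H(V)$.

On the other hand, $b_t$ is a function of $(\theta,X,Z)$, and $i_t\le N_{X_t}$. Hence

$$B^Z[b]\ge E\sum_jG_j\,S_j^{Z'}(N_j)\ge E\sum_jV_j\,S_j^{Z'}(N_j)\ge v/2.$$

For the last step, note that $Z'$ determines $V_j$. Moreover, $E[S_j^{Z'}(N_j)|Z']$ is the probability that a conditionally independent copy of $N_j$ is at least $N_j$. By symmetry, this is at least $1/2$. Thus

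$$v\le2c+2H(V).\tag{7}$$

1) Take $Z$ constant and $\tau=0$, so that $\rho=B(\pi)$. A nonnegative integer variable $W$ has $H(W)\le1+\ln(1+EW)$. With $u=v/K$, (7) and concavity give

$$u\le2c/K+2+2\ln(1+u).$$

Using $\ln(1+u)\le\ln4+(u-3)/4$, we obtain $1+u\le4(2+c/K)$. Substitute this into the logarithm and apply (6). The claim follows because $3+2\ln4<6$.

2) Comparison with a geometric distribution gives $H(W)\le EW/4+\ln5$. Describe $A$ first, and then $V_j$ for each $j\in A$. This gives

$$H(V)\le Kh(\alpha)+v/4+K\alpha\ln5.$$

By (6) and (7), $\rho\le4c+4Kh(\alpha)+(1+4\ln5)K\alpha$. Finally, $h(\alpha)\ge2\alpha\ln2$ for $\alpha\le1/2$. ∎

Lemma 3 pays for every active tape, which is too costly when $c\ll K$. The next lemma pays only for a random sample of the tapes. Its key point is that advice about the activity of tape $j$ is free at the times when that activity is already visible.

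**Lemma 4.** *Let $(Z,\tau)$ be $\alpha$-sparse with $\alpha\le1/2$, and let $0<\gamma\le1$. There is an $(\alpha/2)$-sparse pair $(Z',\tau')$ such that*

$$\rho(Z,\tau)\le\rho(Z',\tau')+\gamma Kh(\alpha)+2c/\gamma.$$

*Proof.* Let $\xi_1,\dots,\xi_K$ be Bernoulli($\gamma$) variables, independent of each other and of everything else. Put $W_j=\xi_j1\{j\in A\}$ and $Z'=(Z,\xi,W)$. Adding $\xi$ alone to $Z$ changes no prediction, and $H(W|Z,\xi)\le\gamma Kh(\alpha)$. By Lemma 2(1),

$$\rho(Z,\tau)\le E\sum_t1\{i_t>\tau_{X_t}\}\,d_t^{Z'}+\gamma Kh(\alpha).\tag{8}$$

Let $Z_{-j}$ be $Z'$ with $(\xi_j,W_j)$ removed. Then $\xi_j$ is independent of $(\theta,X,U,Z_{-j})$. Define

$$T_j(i)=P(N_j\ge i\,|\,Z_{-j},\ j\in A),\qquad \tau'_j=\max\{i:T_j(i)\ge1/2\}.$$

If $P(j\in A|Z_{-j})=0$, set $\tau_j'=\tau_j$ instead. Then $\tau'_j\ge\tau_j$ and $P(N_j>\tau_j')\le\frac12P(j\in A)$. So $(Z',\tau')$ is $(\alpha/2)$-sparse.

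Let $e_{t,j}$ be the indicator of the event $\{X_t=j,\ \tau_j<i_t\le\tau_j'\}$. This event is determined by $(Z_{-j},X^t)$, and it implies $j\in A$. On it we have two facts.

- We have $W_j=\xi_j$, so the pair $(\xi_j,W_j)$ is just an independent coin. Hence $d_t^{Z'}=d_t^{Z_{-j}}$.
- If also $\xi_j=1$, then conditioning on $Z'$ means conditioning on $Z_{-j}$, on $j\in A$ and on the coin. Hence $S_j^{Z'}(i_t)=T_j(i_t)\ge1/2$.

Lemma 2(2) for $Z'$, and the independence of $\xi_j$, now give

$$c\ \ge\ \frac12E\sum_{t,j}\xi_j\,e_{t,j}\,d_t^{Z_{-j}}=\frac\gamma2E\sum_{t,j}e_{t,j}\,d_t^{Z_{-j}}=\frac\gamma2E\sum_{t,j}e_{t,j}\,d_t^{Z'}.$$

So the positions between the two cuts contribute at most $2c/\gamma$ to the sum in (8). The remaining positions contribute $\rho(Z',\tau')$. ∎

*Proof of Theorem 1.* Suppose first that $c\le K$. Put

$$\lambda=1+\ln(K/c),\qquad \Lambda=(K\lambda/c)^{1/3}\ge1,\qquad \alpha_k=2^{-k-1}/\Lambda.$$

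Start with constant $Z$, and let $\tau_j$ be the largest $i$ with $P(N_j\ge i)\ge\alpha_0$. This pair is $\alpha_0$-sparse. Positions up to the cut have $S_j^Z(i)\ge\alpha_0$, so Lemma 2(2) gives

$$B(\pi)\le2c\Lambda+\rho(Z,\tau).$$

For $k=0,1,\dots$, as long as $Kh(\alpha_k)>2c$, apply Lemma 4 with $\gamma=\sqrt{2c/(Kh(\alpha_k))}$. Step $k$ costs $2\sqrt{2cKh(\alpha_k)}$.

We have $h(\alpha)\le\alpha\ln(e/\alpha)$. Also $\ln\Lambda\le\frac23(\lambda-1)$, so $\ln(e/\alpha_k)\le(k+2)\lambda$. It follows that $Kh(\alpha_k)\le c\Lambda^2(k+2)2^{-k-1}$. The total cost of the steps is at most

$$2c\Lambda\sum_{k\ge0}\sqrt{k+2}\;2^{-k/2}\le15c\Lambda.$$

When the process stops, Lemma 3(2) bounds the residual by $24c$. Hence

$$B(\pi)\le41c\Lambda=41K^{1/3}c^{2/3}\lambda^{1/3}\qquad(c\le K).\tag{9}$$

For each integer $c\ge1$, apply Lemma 1 to the pairs with $C(x)\le c$. We obtain a learner $q_c$ whose redundancy on these pairs obeys the bound of Lemma 3(1), and also (9) if $c\le K$. The mixture

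$$q(y\|x)=\sum_{c\ge1}\frac{q_c(y\|x)}{c(c+1)}$$

is again a learner. Its redundancy exceeds that of $q_c$ by at most $\ln(c^2+c)\le3c^{2/3}$. This proves (5), and it proves (4) for $c\le K$. For $c>K$, (4) follows from (5), because $2\ln(2+u)+6\le9u^{2/3}$ for $u\ge1$. ∎

### C. Lower Bounds on Minimax Redundancy

*Proof of Theorem 2(1).* The parameter consists of $2L$ bits $(u_\ell,v_\ell)_{\ell\le L}$. Let $w_\ell=u_\ell\oplus v_\ell$ and $s_\ell=2^{L-\ell+1}-2$. Starting from $a_0=b_0=0$, define

$$a_\ell=a_{\ell-1}+1+w_\ell s_\ell,\qquad b_\ell=b_{\ell-1}+1+(1-w_\ell)s_\ell.$$

Since $s_0=n$ and $s_{\ell-1}=2s_\ell+2$, we have $a_\ell+b_\ell+s_\ell=n$. Under $\theta$ we plant the bits

$$U_{1,\,a_{\ell-1}+1}=u_\ell,\qquad U_{2,\,b_{\ell-1}+1}=v_\ell.$$

All other entries are independent fair coins.

*Redundancy.* Let $\theta$ be uniform. At stage $\ell$, the features read $u_\ell$, then $v_\ell$, and then $s_\ell$ further entries. These come from tape 1 if $w_\ell=1$, and from tape 2 otherwise. The total length is $n$. Each planted bit is determined by $\theta$, and it is a fair coin given everything the learner has seen. Hence $B(\pi)\ge2L\ln2$.

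*Capacity.* Fix counts with $n_1+n_2=n$. Both bits of stage $\ell$ are read exactly when $n_1$ lies in the open interval

$$J(w^{\ell-1})=(a_{\ell-1},\ a_{\ell-1}+s_{\ell-1}).$$

The intervals $J(w^{\ell-1}0)$ and $J(w^{\ell-1}1)$ are disjoint subsets of $J(w^{\ell-1})$. Therefore the stages with both bits read form an initial segment $1,\dots,k$. If $k\ge1$, then $n_1$ and $k$ determine $w^{k-1}$.

Let $Q_k$ be uniform on the arrays that satisfy the $k-1$ parity checks

$$U_{1,\,a_{\ell-1}+1}\oplus U_{2,\,b_{\ell-1}+1}=w_\ell,\qquad \ell<k.$$

It depends only on $n_1$ and $k$. The true law is uniform on a subset of the support of $Q_k$, and it fixes at most $2k+(L-k)$ bits. Its divergence from $Q_k$ is thus at most $(L+1)\ln2$. If $k=0$, the same bound holds for the uniform distribution $Q_1$. Mixing the at most $L$ distributions $Q_k$ and using (3) proves the claim. ∎

*Proof of Theorem 2(2).* Let $m=\lfloor(K/c)^{1/3}\rfloor$, $L=cm$ and $n=Lm$. We identify $Lm^2\le K$ of the features with the triples in $[L]\times[m]\times[m]$.

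*The class.* The nodes of a binary tree are the words $u\in\{0,1\}^{\ell-1}$, $1\le\ell\le L$. Give each node the feature set

$$F(u)=\{(\ell,i,f_i(u)):i\in[m]\},$$

where the $f_i(u)$ are independent and uniform on $[m]$.

A parameter $\theta\in\{0,1\}^L$ defines the path $\theta^0,\theta^1,\dots,\theta^{L-1}$ of its prefixes. Let $g_\theta$ be the indicator of the union of the sets $F(\theta^{\ell-1})$ with $\theta_\ell=1$. Put

$$p_\theta(1|j)=\frac{1+\epsilon\, g_\theta(j)}2,\qquad\epsilon=m^{-1/2}.$$

This is an unknown partition of the features between two fixed Bernoulli sources.

*Choice of $f$.* A *chain* is a nonempty final segment of a path. There are $L2^{L-1}\le4^L$ chains. For a set $S$ of at most $n$ triples, call a chain $\Gamma$ *heavy* if

$$\sum_{u\in\Gamma}|F(u)\cap S|\ge4L.$$

This sum consists of independent indicators and has mean at most $|S|/m\le L$. Applying Markov's inequality to $4$ raised to the sum shows that $\Gamma$ is heavy with probability at most $(e^3/256)^L$.

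Disjoint chains are heavy independently. So the probability that some $S$ has $m^2$ pairwise disjoint heavy chains is at most

$$2^{Lm^2}\big(4e^3/256\big)^{Lm^2}<1.$$

Fix $f$ for which this does not happen.

*Capacity.* Let $x$ have length $n$ and no repetitions, and let $S$ be its set of triples. The other features carry no information.

Start with an empty set $\mathcal T$ of nodes. While the part of some path outside $\mathcal T$ is a heavy chain, add that chain to $\mathcal T$. The set $\mathcal T$ stays closed under taking prefixes, and the added chains are disjoint. So the process ends with $|\mathcal T|<Lm^2\le K$.

If the path of $\theta$ has exactly $k$ nodes in $\mathcal T$, put $\bar\theta=(\theta_1,\dots,\theta_k,0,\dots,0)$. There are at most $2|\mathcal T|+1\le2K$ possible values of $\bar\theta$. We have $g_{\bar\theta}\le g_\theta$, and the two functions differ on fewer than $4L$ points of $S$. Each such point adds at most $\epsilon^2$ to $D(p_\theta\|p_{\bar\theta})$. Mixing uniformly over $\bar\theta$ gives

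$$C(x)\le\ln2K+4L/m\le5c.$$

*Redundancy.* Let $\theta$ be uniform, and present the blocks $F(\theta^0),\dots,F(\theta^{L-1})$ in order. The distribution $Q$ that a learner assigns to the labels of block $\ell$ depends only on $\theta^{\ell-1}$ and the earlier labels. Given these, $\theta_\ell$ is a fair coin, and the block has law $P_{\theta_\ell}$, where

$$P_0=\mathrm{Ber}(1/2)^{\otimes m},\qquad P_1=\mathrm{Ber}\big((1+\epsilon)/2\big)^{\otimes m}.$$

Their Bhattacharyya coefficient is

$$\beta=\sum\sqrt{P_0P_1}=\Big(\frac{1+\sqrt{1-\epsilon^2}}2\Big)^{m/2}\le e^{-1/8}.$$

We use $D(P\|Q)\ge-2\ln\sum\sqrt{PQ}$, concavity of the logarithm, and the Cauchy–Schwarz inequality. They give

$$\frac{D(P_0\|Q)+D(P_1\|Q)}2\ge-2\ln\sum\sqrt Q\,\frac{\sqrt{P_0}+\sqrt{P_1}}2\ge-\ln\frac{1+\beta}2\ge\frac1{17}.$$

The average redundancy is therefore at least $L/17\ge K^{1/3}c^{2/3}/34$.

To allow repetitions, replace all but the first entry of each tape by fair coins. The capacity then depends only on $S$, and both estimates are unchanged. ∎

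### D. Adaptive Features and Special Classes

*Proof of Theorem 3.* Fix a finitely supported prior on $(\theta,\sigma)$, and let $(X,Y)$ be the resulting run. Draw a second label sequence $Y'$ from $p_\theta(\cdot|X)$, independently of $(\sigma,Y)$ given $(\theta,X)$. Then $(\theta,X,Y')$ follows the model of Section III-A, for the law $\pi$ of $(\theta,X)$. Theorem 1 gives $B(\pi)\le E\Psi(X)$.

Let $\tilde q$ be the Bayes predictor of the pair $(Y_t,Y_t')$ from $\mathcal H_t=(X^t,Y^{t-1},Y'^{\,t-1})$. Given $\theta$ and $\mathcal H_t$, the two labels are independent with the same law $p_\theta(\cdot|X_t)$. So the average redundancy of $\tilde q$ is

$$\sum_tI(\theta;Y_t,Y'_t|\mathcal H_t)\le2\sum_tI(\theta;Y'_t|\mathcal H_t)\le2\sum_tI(\theta;Y'_t|X^t,Y'^{\,t-1})=2B(\pi).$$

The second inequality holds because both conditionings leave the same entropy once $\theta$ is known.

Now $q(y\|x)=\sum_{y'}\tilde q(y,y'\|x)$ is a learner for $Y$ alone. Jensen's inequality gives

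$$E\Big[\ln\frac{\tilde q(Y,Y'\|X)}{p_\theta(Y'|X)}\ \Big|\ \theta,X,Y\Big]\le\ln q(Y\|X).$$

Hence the average redundancy of $q$ is at most that of $\tilde q$, which is at most $2E\Psi(X)$. Lemma 1, applied to strategies, completes the proof. ∎

*Proof of Proposition 4.* 1) Let $C_j(i)$ be the capacity of the first $i$ entries of tape $j$. For a product class, $C(x)=\sum_jC_j(n_j)$ [5].

For each integer $k\ge1$, some process law has redundancy at most $k$ at every length $i$ with $C_j(i)\le k$. Indeed, take the minimizer in (3) for the largest such $i$, or a limit point of minimizers if there is no largest. Mix these laws with weights $1/(k(k+1))$, separately on each tape. The choice $k=\lfloor C_j(n_j)\rfloor+1$ bounds the redundancy on tape $j$ by $C_j(n_j)+1+2\ln(2+C_j(n_j))$. Sum over $j$ and use concavity.

2) Round each nonzero $n_j$ up to the nearest number $m_j$ of the form $\lfloor(1+\epsilon)^k\rfloor$, $k\ge0$, and leave zero counts unchanged. Then $n_j\le m_j\le(1+\epsilon)n_j$, and each $m_j$ has at most $3+\ln n/\ln(1+\epsilon)$ possible values.

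Fix a prior, and keep a uniformly random set of $n_j$ of the $m_j$ entries of each tape. The kept array has the same joint law with $\theta$ as $U^{\mathbf n}$. Each entry is kept with probability at least $1/(1+\epsilon)$.

Expand $I(\theta;U^{\mathbf m})$ by the chain rule. The entries are independent given $\theta$, so dropping entries from the conditioning can only increase each term. Averaging over the kept set gives $I(\theta;U^{\mathbf n})\ge I(\theta;U^{\mathbf m})/(1+\epsilon)$. Hence $C(\mathbf m)\le(1+\epsilon)C(\mathbf n)$.

For each possible $\mathbf m$, predict as in the proof of Lemma 2(2), and uniformly outside $U^{\mathbf m}$. The uniform mixture of these learners satisfies the claim. ∎

## IV. Conclusion

We proved a Redundancy Capacity theorem for causal learners on a finite feature alphabet, with no restriction on the memory of the sub-sequences or on how they share the parameter. Equality between redundancy and capacity fails in general. For $C\ge1$ it is replaced by the bound $2C+\tilde O(K^{1/3}C^{2/3})$, in which the constant 2 and the exponent $1/3$ cannot be improved.

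Two points remain open. A factor $\log^{1/3}(K/C)$ separates our upper and lower bounds when $\log K\lesssim C\ll K$. Our learner also comes from a minimax argument, and we do not give an efficient algorithm for it.
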